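# On Knock-Out Tournaments for Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The tournament theorem of Laforgue, Clémençon and Bertail (2019) bounds the excess risk attainable with a pairwise loss, under an $L_q$–$L_2$ norm equivalence and without convexity. Its published proof is a sketch that transfers the analysis of Lugosi and Mendelson (2020) to $U$-statistics. We give a short, self-contained proof. Half of the data sorts the candidates into nested cells, and the other half runs a knock-out competition from the smallest cells upwards. The analysis consists of one uniform deviation bound for bounded functions, a union bound and a geometric series. It uses neither $U$-statistics nor local compactness, and it drops one of the four complexity parameters. It also shows how the constants depend on the accuracy parameter $r$. For small $r$, the excess risk is uniformly of order $r$ when $q\ge4$. When $2<q<4$, the uniform order is $r^{2-4/q}$, and no procedure does better.

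## 1. Introduction

Median-of-Means (MoM) tournaments were devised by Lugosi and Mendelson (2020), hereafter [LM], for regression with heavy-tailed data. A distance oracle tells which candidates are far apart, and these candidates then meet in matches decided by MoM estimates. Laforgue, Clémençon and Bertail (2019), hereafter [LCB], carry the method over to risks $\mathcal R(f)=\mathbb E[\ell(f,(X,X'))]$, which arise in ranking, clustering and metric learning. Their Theorem 1 asserts that, once $r$ exceeds a complexity threshold, some procedure has excess risk at most $cr$ with probability at least $1-\exp(-c_0n\min\{1,r^2\})$.

Their argument treats $\sqrt{\ell(f,\cdot)}$ as a regression function for the target $0$. It obtains a small-ball estimate from the Berry–Esseen theorem for $U$-statistics. It then adapts three uniform estimates of [LM], concerning the distance oracle, the quadratic term and the multiplier term. One cannot shorten this by applying [LM] to independent pairs: Theorem 2.10 there needs a convex class, and the noise model of Theorem 2.11, for the target $0$, forces the minimal risk to vanish. Later work deals with VC classes (Laforgue et al., 2021) or with estimation (Nong and Ledent, 2026), and we know of no other proof of the theorem.

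The aim of this paper is a simpler proof, obtained by letting *close* candidates meet. Two close candidates have a loss difference of small norm, so a match between them is accurate even on few observations. In a knock-out competition along nested cells, the errors of successive rounds therefore form a convergent series. Each round involves finitely many players and fresh data, so a union bound suffices. Only the distance oracle needs a uniform estimate.

The statement in [LCB] does not say what $c$ may depend on, and its Rademacher condition can be read in more than one way. We prove a bound with explicit dependence, from which the printed statement follows. Two examples show that the stronger readings we do not prove are false. They play no part in the proof.

Several ingredients are borrowed. Combining a distance oracle with MoM matches is the idea of [LM]. Our oracle is analyzed by the small-ball method (Koltchinskii and Mendelson, 2015), and our matches use the min-max rule of Audibert and Catoni (2011) and Lecué and Lerasle (2020). Building a cover on one subsample and selecting on another goes back to Buescher and Kumar (1996) and Lugosi and Nobel (1999). Knock-out schemes with round-dependent accuracy appear in Feige et al. (1994) and Falahatgar et al. (2017).

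The closest multiscale arguments are those of Bartl and Mendelson (2025a,b), who chain robust mean estimates and, as we do, first discard candidates of large risk. Neykov (2023) and Mendelson (2026) proceed from coarse to fine scales, under convexity or a Bernstein condition. Our competition runs from fine to coarse scales and needs neither.

Section 2 collects the tools and the setting. Section 3 describes the procedure and states the results. The proofs follow the conclusion, and the two examples are verified in the Appendix.

## 2. Background - Preliminaries

Let $X_1,\dots,X_{2n}$ be i.i.d. with law $\mu$. Following Hoeffding (1963), we form the pairs $Z_i=(X_{2i-1},X_{2i})$, $i\le n$, which are i.i.d. with law $P=\mu\otimes\mu$. We write $Pu=\mathbb E[u(Z_1)]$ and $P_mu=\frac1m\sum_{i\le m}u(Z_i)$. The norm of $L_p(P)$ is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. The $\epsilon_i$ are independent uniform signs, independent of the data. As usual in this literature, suprema and selections are taken to be measurable.

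### 2.1. Two Classical Deviation Bounds

**Medians of means.** Given $k$ disjoint blocks of $b$ pairs each, let $\mathrm{MoM}(\xi)$ be a median of the $k$ block averages of a function $\xi$. For $1<p\le2$,

$$
\mathbb P\left\{|\mathrm{MoM}(\xi)-P\xi|>8\,b^{1/p-1}\|\xi\|_p\right\}\le e^{-k/8}.\tag{1}
$$

Bounds of this form are in Bubeck et al. (2013). We include the short proof.

**Bounded empirical processes.** Let $\phi(x)=\min\{|x|,1\}$. For any class $W$ and any $x>0$, with probability at least $1-e^{-2mx^2}$,

$$
\sup_{w\in W}|(P_m-P)\phi(w)|\le\frac4m\,\mathbb E\sup_{w\in W}\Big|\sum_{i\le m}\epsilon_iw(Z_i)\Big|+x.\tag{2}
$$

This is the bounded differences inequality (McDiarmid, 1989), followed by symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

### 2.2. The Pairwise Learning Problem

Let $\mathcal F$ be a class of decision rules, $\ell\ge0$ a pairwise loss, and $f^*$ a minimizer of $\mathcal R$ over $\mathcal F$. Set $H_f=\sqrt{\ell(f,\cdot)}$, $\mathcal H=\{H_f:f\in\mathcal F\}\subset L_2(P)$ and $h^*=H_{f^*}$. Then $\mathcal R(f)=\|H_f\|^2$, so the task is to select an element of $\mathcal H$ of nearly minimal norm. The moment assumption of [LCB] is that, for some $q>2$ and $L>1$,

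$$
\|u\|_q\le L\|u\|\qquad\text{for all }u\in\mathrm{span}(\mathcal H).\tag{3}
$$

**Complexity parameters.** For $s>0$, let

$$
V_s=\{\lambda(h-h^*)/s:\ h\in\mathcal H,\ 0\le\lambda\le1\}\cap\{u:\|u\|\le1\},
$$

and let $\mathcal M(V_s,\eta)$ be the largest cardinality of an $\eta$-separated subset of $V_s$. For $\kappa,\eta>0$, the parameters of [LM] are

$$
\begin{aligned}
\lambda_{\mathbb Q}&=\inf\{s:\log\mathcal M(V_s,\eta)\le\kappa^2n\},\\
\lambda_{\mathbb M}&=\inf\{s:\log\mathcal M(V_s,\eta)\le\kappa^2ns^2\},\\
r_E&=\inf\Big\{s:\mathbb E\sup_{u\in V_s}\Big|\sum_{i\le n}\epsilon_iu(Z_i)\Big|\le\kappa n\Big\}.
\end{aligned}
$$

We put $r^*=\max\{\lambda_{\mathbb Q},\lambda_{\mathbb M},r_E\}$. Both [LM] and [LCB] also use a multiplier parameter $\bar r_{\mathbb M}$. Leaving it out can only weaken the hypothesis $r\ge2r^*$. Section 3.4 compares $r_E$ with the formula printed in [LCB].

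## 3. Theoretical Results

Assume (3), and fix the constants

$$
\beta=8(2L^q)^{2/(q-2)},\qquad\eta=\frac1{8\beta},\qquad\kappa=\frac1{256\beta},\qquad\gamma=\min\Big\{1,\,2-\frac4q\Big\}.
$$

Given $r>0$ with $r\ge2r^*$, set

$$
t=\min\{1,r\},\qquad D=\kappa^2nt^2,\qquad\sigma=\max\big\{r,\sqrt{\mathcal R(f^*)}\big\}.
$$

The sets $V_s$ shrink as $s$ grows, and $r>r^*$. Hence

$$
\mathcal M(V_r,\eta)\le e^D,\qquad\mathbb E\sup_{u\in V_r}\Big|\sum_{i\le n}\epsilon_iu(Z_i)\Big|\le\kappa n.\tag{4}
$$

### 3.1. A Distance Oracle

The first $m=\lceil n/2\rceil$ pairs are used to estimate norms, through

$$
\Phi(u)=\inf\{a\ge r:\ P_m\phi(u/a)\le2/\beta\}.
$$

The *$\Phi$-diameter* of a set $A$ is $\sup_{g,h\in A}\Phi(g-h)$.

**Proposition 1.** *If $D\ge\log2$, both of the following hold with probability at least $1-e^{-2D}$.*

*(a) For all $h\in\mathcal H$ and $u\in\{h,\,h-h^*\}$, we have $\|u\|\le\Phi(u)\le\beta\max\{r,\|u\|\}$.*

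*(b) For all $s\ge r$, the set $\{h\in\mathcal H:\|h-h^*\|\le s\}$ can be partitioned into at most $e^D$ sets of $\Phi$-diameter at most $\max\{r,s/4\}$.*

### 3.2. Matches within a Finite Pool

Given $k$ blocks of $b$ pairs, the *winner* of a finite pool $G\subset\mathcal H$ is a minimizer over $g\in G$ of

$$
\max_{h\in G}\ \mathrm{MoM}(g^2-h^2).
$$

**Proposition 2.** *Let $G$ be fixed, with $\|g-h\|\,\|g+h\|\le v$ for all $g,h\in G$. With probability at least $1-(\#G)^2e^{-k/8}$, its winner $\hat g$ satisfies*

$$
\|\hat g\|^2\le\min_{g\in G}\|g\|^2+16L^2v\,b^{-\gamma/2}.
$$

### 3.3. Knock-Out Pairwise Learning

If $D<\log2$, the procedure returns any rule. Otherwise, let $J=\lfloor\log_2(1/t)\rfloor$ and $K=\lceil40D\rceil$, and proceed in two stages.

**The cells.** From the first $m$ pairs, compute

$$
\Delta=2\beta\inf_{h\in\mathcal H}\Phi(h),\qquad\rho_j=r+4^{-j}\Delta.
$$

The only cell of level $0$ is the nonempty set $A_0=\{h\in\mathcal H:\Phi(h)\le\Delta/2\}$. For $j=1,\dots,J$, partition each cell of level $j-1$ into at most $e^D$ nonempty *children* of $\Phi$-diameter at most $\rho_j$. A cell that admits no such partition is its own only child. The children are the cells of level $j$.

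**The competition.** In each cell of level $J$, name an arbitrary element its champion. Then play rounds $j=J,J-1,\dots,1$. Round $j$ uses $jK$ blocks of $4^{J-j}$ previously unused pairs, the same blocks for all cells. In this round, the champions of the children of each cell of level $j-1$ form a pool, whose winner becomes the champion of that cell. The output is a rule $\hat f$ such that $H_{\hat f}$ is the champion of $A_0$.

There are enough pairs. Indeed, $D\ge\log 2$ gives $K\le42D$ and $n\ge2$, so

$$
\sum_{j=1}^JjK4^{J-j}\le\frac{4K}{9t^2}\le19\kappa^2n\le n-m.
$$

**Theorem 1.** *Assume (3), and let $r>0$ satisfy $r\ge2r^*$. The procedure above, based on $X_1,\dots,X_{2n}$, $q$, $L$ and $r$, selects $\hat f\in\mathcal F$ such that, with probability at least $1-\exp(-\kappa^2n\min\{1,r^2\})$,*

$$
\mathcal R(\hat f)-\mathcal R(f^*)\le C\big(\sigma r+\sigma^2t^\gamma\big),\tag{5}
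$$

*where $C$ depends only on $q$ and $L$.*

**Remark 1 (The statement of [LCB]).** In [LCB], the constants are introduced after the problem and $r$ have been fixed. Theorem 1 gives that statement, with the missing minus sign restored in its exponent, for $c_0=\kappa^2$ and $c=C(\sigma+\sigma^2t^\gamma/r)$.

The more informative reading asks for constants that depend on $q$ and $L$ alone. This needs a normalization, such as $\mathcal R(f^*)\le1$ and $r\le1$; the proof in [LCB] sets the noise level to one. Under it, (5) bounds the excess risk by:

- $2Cr$, if $q\ge4$;
- $2Cr^2$, for every $q>2$, if $\mathcal R(f^*)=0$;
- $2Cr^{2-4/q}$, if $2<q<4$.

In the last case the uniform bound $cr$ is false, and our exponent is optimal, by Proposition 3 below.

### 3.4. Discussion - Limits of the Statement

**The constants.** The next result holds for any choice of $\kappa$ and $\eta$, whether or not $\bar r_{\mathbb M}$ is included in $r^*$.

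**Proposition 3.** *Let $2<q\le4$, and let $c_0,r>0$ satisfy $c_0r^2\le1$. There are a class of two rules and two distributions, both satisfying (3) with $L=2$ and $\mathcal R(f^*)\le1$, with the following property. For all large $n$, we have $r\ge2r^*$ under both, and every procedure satisfies, under one of them,*

$$
\mathbb P\Big\{\mathcal R(\hat f)-\mathcal R(f^*)\ge\tfrac14(c_0r^2/2)^{1-2/q}\Big\}>e^{-c_0nr^2}.
$$

Appendix A.3 shows that neither half of the normalization in Remark 1 can be removed.

**The Rademacher condition.** The supplement of [LCB] writes the condition defining $r_E$ with all pairs among $B$ points:

$$
\mathbb E\sup_{u\in V_s}\Big|\binom B2^{-1}\sum_{i<j\le B}\epsilon_{ij}\,u(X_i,X_j)\Big|\le\kappa.\tag{6}
$$

The multipliers are not defined there, and we take them to be independent signs. In the distance oracle of [LCB], $B$ is a constant depending on $q$ and $L$. For such a $B$, impose (6) with the constant $\kappa/\binom B2$. Averaging out all signs except $\epsilon_{12}$ gives $\mathbb E\sup_{V_s}|u(Z_1)|\le\kappa$, which implies our condition. Theorem 1 therefore covers this reading, under a much weaker hypothesis. If instead $B$ is large, for instance $B=n$, the statement fails.

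**Proposition 4.** *Let $\kappa,\eta,r>0$, and define $r_E$ by (6) with any $B\ge1+16/\kappa^2$. For all large $n$, there are a finite class and finitely many distributions, each satisfying (3) with $q=L=4$, $\mathcal R(f^*)=0$ and $r\ge2r^*$, with the following property. Under one of these distributions, any given procedure has excess risk at least $1/2$ with probability at least $1/2$.*

**Remark 2 (Medians of $U$-statistics).** For a symmetric loss, the matches may also be decided by the medians of $U$-statistics of [LCB]. The $U$-statistic of a block is the mean of the block average over all orderings of its $2b$ observations. Its $L_1$ error is thus no larger, and the proof of (1) applies unchanged.

## 4. Conclusion

The pairwise tournament theorem follows from a crude estimate of distances and from MoM comparisons within finite pools. Because close candidates meet first, no uniform control of the quadratic and multiplier terms is needed. The argument covers arbitrary classes without knowledge of the minimal risk. Like the original tournament, it establishes a statistical guarantee and does not provide an efficient algorithm.

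## Technical Proofs

### Proof of Inequality (1)

Let $\bar\xi$ be a block average. By symmetrization and Jensen's inequality,

$$
b\,\mathbb E|\bar\xi-P\xi|\le2\,\mathbb E\Big(\sum_{i\le b}\xi(Z_i)^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_{i\le b}|\xi(Z_i)|^p\Big)^{1/p}\le2b^{1/p}\|\xi\|_p.
$$

By Markov's inequality, each block exceeds the error in (1) with probability at most $1/4$. The median exceeds it only if at least half of the blocks do. By Hoeffding's inequality, this has probability at most $e^{-k/8}$. ∎

### Proof of Proposition 1

We first note two bounds on expectations:

$$
P\phi(w)\le\|w\|\ \text{ for all }w,\qquad P\phi(w)\ge4/\beta\ \text{ if }w\in\mathrm{span}(\mathcal H),\ \|w\|=1.\tag{7}
$$

The first follows from $\phi(x)\le|x|$. For the second, let $T=(2L^q)^{1/(q-2)}\ge1$, so that $\beta=8T^2$. Integrating $w^2\le T^2\phi(w)+T^{2-q}|w|^q$ and using (3) gives $1\le T^2P\phi(w)+1/2$.

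Now let $V=V_r\cup\{-\lambda h^*:\lambda\ge0,\ \lambda\|h^*\|\le1\}$ and $W=4(V-V)$. Removing terms from a Rademacher sum does not increase its expected supremum. So (4) gives

$$
\mathbb E\sup_{u\in V}\Big|\sum_{i\le m}\epsilon_iu(Z_i)\Big|\le\kappa n+\sqrt m\le4\kappa m,
$$

where we used $n\le2m$ and $4\kappa^2m\ge2D\ge1$. The same quantity for $W$ is at most $32\kappa m$. By (2) with $x=128\kappa$, with probability at least $1-e^{-2D}$,

$$
\sup_{w\in W}|(P_m-P)\phi(w)|\le256\kappa=1/\beta.\tag{8}
$$

We work on this event. Let $s\ge r$, and let $g,h\in\mathcal H\cup\{0\}$ lie within distance $s$ of $h^*$. For every $a\ge s/4$, both $(g-h^*)/(4a)$ and $(h-h^*)/(4a)$ belong to $V$, so $(g-h)/a\in W$. For such $a$, (7) and (8) show that $P_m\phi((g-h)/a)$ is at most $2/\beta$ if $a\ge\beta\|g-h\|$, and at least $3/\beta$ if $a=\|g-h\|$. This quantity is nonincreasing in $a$, hence

$$
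\begin{aligned}
&\Phi(g-h)\le\max\{r,\ s/4,\ \beta\|g-h\|\},\\
&\Phi(g-h)\ge\|g-h\|\quad\text{whenever }\|g-h\|\ge s/4.
\end{aligned}\tag{9}
$$

For (a), apply (9) to the pair $(h,0)$ or $(h,h^*)$, with $s=2\max\{r,\|u\|\}$. This value of $s$ is admissible because $\|h^*\|\le\|h\|$. We obtain the upper bound, and also the lower bound when $\|u\|\ge r$. When $\|u\|<r$, the lower bound holds because $\Phi\ge r$.

For (b), the set in question is contained in $h^*+sV_r$. A maximal $\eta$-separated subset of $V_r$ is an $\eta$-cover. By (4), the set therefore splits into at most $e^D$ parts of $L_2$-diameter at most $2\eta s=s/(4\beta)$. The first line of (9) bounds their $\Phi$-diameters. ∎

### Proof of Proposition 2

Take $p=\min\{2,q/2\}$, so that $1-1/p=\gamma/2$. By Hölder's inequality and (3),

$$
\|g^2-h^2\|_p\le\|g-h\|_{2p}\|g+h\|_{2p}\le L^2v.
$$

By (1) and a union bound, with the stated probability all the estimates $\mathrm{MoM}(g^2-h^2)$ are within $\varepsilon=8L^2vb^{-\gamma/2}$ of $\|g\|^2-\|h\|^2$. The criterion that defines the winner is then uniformly within $\varepsilon$ of $\|g\|^2-\min_{h\in G}\|h\|^2$. Its minimizer thus loses at most $2\varepsilon$. ∎

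### Proof of Theorem 1

If $D<\log2$, then $\mathcal M(V_r,\eta)=1$. Since $0\in V_r$, the set $V_r$ contains no unit vector, so all of $\mathcal H$ lies within distance $r$ of $h^*$. Every rule then has excess risk at most $r(2\|h^*\|+r)\le3\sigma r$. From now on, assume $D\ge\log2$, and fix the first $m$ pairs in the event of Proposition 1.

**The cells containing $h^*$ are small.** Part (a) gives

$$
\sigma\le\inf_{h\in\mathcal H}\Phi(h)\le\Phi(h^*)\le\beta\sigma.
$$

Hence $h^*\in A_0$ and $\Delta\le2\beta^2\sigma$. Part (a) also gives $\|g\pm h\|\le\Delta$ for all $g,h\in A_0$. Let $A_j$ be the cell of level $j$ that contains $h^*$. We claim that

$$
\|h-h^*\|\le\rho_j\qquad\text{for all }h\in A_j.\tag{10}
$$

This holds for $j=0$. If it holds for $j-1$, then part (b) shows that $A_{j-1}$ admits the required partition, since $\max\{r,\rho_{j-1}/4\}\le\rho_j$. So $\Phi(h-h^*)\le\rho_j$ on $A_j$, and part (a) gives (10).

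**Their champions are good.** Let $g_j$ be the champion of $A_j$. By (10),

$$
\|g_J\|^2-\|h^*\|^2\le\|g_J-h^*\|\,\|g_J+h^*\|\le\rho_J\Delta.
$$

In round $j$, the pool of $A_{j-1}$ contains $g_j$ and has at most $e^D$ members. It is determined by the earlier rounds, so it is independent of the blocks of round $j$. Apply Proposition 2 conditionally on those rounds, with $v=2\rho_{j-1}\Delta$. Except with probability at most $e^{2D-5jD}$,

$$
\|g_{j-1}\|^2-\|g_j\|^2\le32L^2\Delta\,\rho_{j-1}\,2^{-\gamma(J-j)}.
$$

**Summation.** Since $2^{-J}\le2t$ and $\gamma\le1$, we have $\rho_J\le r+4t^\gamma\Delta$ and

$$
\sum_{j=1}^J\rho_{j-1}2^{-\gamma(J-j)}\le\frac r{1-2^{-\gamma}}+2^{-\gamma J}\Delta\sum_{j\ge1}4^{1-j}2^j\le\frac r{1-2^{-\gamma}}+8t^\gamma\Delta.
$$

Adding the inequalities bounds $\|g_0\|^2-\|h^*\|^2$ by a multiple of $\Delta r+\Delta^2t^\gamma$, with a factor depending only on $q$ and $L$. As $g_0=H_{\hat f}$ and $\Delta\le2\beta^2\sigma$, this is (5). Finally, $e^{-D}\le1/2$, so the total probability of failure is at most

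$$
e^{-2D}+\sum_{j\ge1}e^{2D-5jD}\le2e^{-2D}\le e^{-D}.\qquad∎
$$

## A. Technical Details

### A.1. Proof of Proposition 3

We use a two-point argument with a rare large value, as in Devroye et al. (2016). Set $\pi=c_0r^2/2\le1/2$ and $\theta=\pi^{1-2/q}$. An observation is a pair $(a,e)$ of independent bits, with $a$ uniform. The probability that $e=0$ is $1$ under $\mu_0$ and $\sqrt{1-\pi}$ under $\mu_1$. The two rules have the symmetric losses

$$
\ell_0=\big(1+\pi^{-2/q}\,\mathbb I\{e+e'>0\}\big)\,\mathbb I\{a\ne a'\},\qquad\ell_1=(1+\theta/2)\,\mathbb I\{a=a'\}.
$$

Rule $1$ has risk $1/2+\theta/4$ under both laws. Rule $0$ has risk $1/2$ under $\mu_0$ and $1/2+\theta/2$ under $\mu_1$. So rule $i$ is optimal under $\mu_i$, and a mistake costs $\theta/4$.

The losses have disjoint supports and $L_{q/2}$ norms at most $2$. For real $x,y$,

$$
\|xH_0+yH_1\|_q^2=\|x^2\ell_0+y^2\ell_1\|_{q/2}\le2(x^2+y^2)\le4\|xH_0+yH_1\|^2,
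$$

which is (3) with $L=2$. All the sets $V_s$ lie in one segment of bounded functions, so every complexity parameter tends to $0$ as $n\to\infty$.

Under $\mu_0$, one of the two rules is selected with probability at least $1/2$. Since $\mu_1^{\otimes2n}\ge(1-\pi)^n\mu_0^{\otimes2n}$, the procedure errs with probability at least $(1-\pi)^n/2$ under one of the two laws. As $1-\pi>e^{-2\pi}$, this exceeds $e^{-c_0nr^2}$ for large $n$. ∎

### A.2. Proof of Proposition 4

The example hides one good coordinate among many, in the spirit of Dudley et al. (1994). Let $\delta=\min\{\eta,1\}/12$. Let $\nu$ give mass $\delta^4$ to $0$ and mass $(1-\delta^4)/2$ to each of $1\pm\delta$. Take an integer $N\ge2\delta^{-8n}$, observations in $[0,2]^N$, and

$$
H_k(x,x')=(x_k+x_k')/2,\qquad k\le N.
$$

Under $\mu_l$, coordinate $l$ vanishes and the others are i.i.d. with law $\nu$. Thus $h^*=H_l=0$ almost surely, and $\bar r_{\mathbb M}=0$. For $k\ne l$, we have $\|H_k-1\|\le\sqrt2\,\delta$, so $\|H_k\|^2\ge1/2$.

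**Norm equivalence.** The law $\nu$ has variance at least $\delta^2/2$ and fourth central moment at most $32\delta^4$. Expanding the fourth power shows that any linear combination $S$ of independent centered copies satisfies $\mathbb ES^4\le128(\mathbb ES^2)^2$. Every element of the span is $a+S$ for some constant $a$, and

$$
\|a+S\|_4\le|a|+128^{1/4}\|S\|\le4\|a+S\|.
$$

**Complexity.** Each element of $V_s$ has the form $\lambda H_k$ with $k\ne l$ and $0\le\lambda\le2$. It lies within $\eta/4$ of the constant $\lambda$. Hence $\mathcal M(V_s,\eta)\le1+4/\eta$, and $\lambda_{\mathbb Q},\lambda_{\mathbb M}\le r/2$ for large $n$. With $\epsilon_{ji}=\epsilon_{ij}$, we also have

$$
\mathbb E\sup_{u\in V_s}\Big|\sum_{i<j\le B}\epsilon_{ij}u(X_i,X_j)\Big|\le2\sum_{i\le B}\mathbb E\Big|\sum_{j\ne i}\epsilon_{ij}\Big|\le2B\sqrt{B-1}\le\kappa\binom B2.
$$

So (6) holds for every $s$, and $r\ge2r^*$.

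**Failure of every procedure.** Since $\mu_l\le\delta^{-4}\nu^{\otimes N}$,

$$
\sum_{l\le N}\mu_l^{\otimes2n}\{\hat f=l\}\le\delta^{-8n}\le N/2.
$$

For some $l$, the optimal rule is therefore selected with probability at most $1/2$. ∎

### A.3. Remark on the Normalization

Multiplying the loss of A.1 by a constant preserves (3) and the limit $r^*\to0$, and multiplies the excess risk by that constant. So $c$ cannot be independent of $\mathcal R(f^*)$.

Next, multiply the kernels of A.2 by $\varepsilon r$, where $\varepsilon=\min\{\kappa,\eta\}/8$. The elements of $V_{r/2}$ then take values in $[0,4\varepsilon]$, so $r\ge2r^*$ with the definitions of Section 2.2. Under one of the distributions, the excess risk is at least $\varepsilon^2r^2/2$ with probability at least $1/2$. So for large $r$ the quadratic growth in (5) is necessary, and no fixed $c$ can serve for all $r$.
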